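# The Limits of Condescension in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential social learning with beta-distributed signals, agents who mildly underestimate their peers make finitely many mistakes in expectation. We determine how small this expectation can be, for a uniform prior and a large tail exponent $\alpha$. Its infimum over all symmetric, continuous and unbounded perceptions of others' signals is $\Theta(\alpha^{3/2}\sqrt{\log\alpha})$, and mild condescension attains this order. A planner needs only $O(\alpha\log\alpha)$ mistakes, while every log-concave perception yields exponentially many. Analogous results hold for Gaussian signals.

## 1 Introduction

People who learn from each other's choices must form a view of how well informed the others are, and society can gain when this view is wrong. Arieli, Babichenko, Müller, Pourbabaee and Tamuz (2025) show this in the sequential model of Banerjee (1992), Bikhchandani et al. (1992) and Smith and Sørensen (2000). Suppose that private beliefs have symmetric polynomial tails with exponent $\alpha$, and that agents attribute to their peers an exponent $\tilde\alpha\ne\alpha$. Then the expected number of mistakes is finite exactly when $\tilde\alpha-\alpha\in(0,1)$, a regime they call mild condescension. For well-specified agents the expectation is infinite whenever $\alpha\ge1$.

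We ask how far this benefit can be pushed: among all perceptions of others' signals, which gives the fewest mistakes, and how many are there? Arieli et al. close by asking how the expectation depends on the actual and perceived distributions. We find the order of its minimum for weak signals in a class that includes beta and Gaussian signals. We assume a uniform prior and, like them, symmetric, continuous and unbounded distributions.

Consider beta signals, their leading example. If the perceived signals are also beta, mild condescension leaves at least $\alpha^{c\alpha}$ expected mistakes, for a constant $c>0$. Any perception with a log-concave density of log-likelihood ratios leaves at least $e^{c\alpha}$. The reason is that a single dissent erases the confidence that society has built up.

Our main result is that a different mildly condescending perception brings the number down to order $\alpha^{3/2}\sqrt{\log\alpha}$, and that no perception improves on this by more than a constant factor. A planner who dictates strategies needs only $O(\alpha\log\alpha)$ mistakes. So the right misspecification removes the exponential loss, but a polynomial gap to the planner always remains.

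The upper bound rests on the observation that, although every dissent reverses the public belief, the value at which the belief lands can record the past. The lower bound uses the monotonicity of Bayesian updating to show that a society that makes few mistakes must skip the intermediate levels of confidence through which the planner passes.

**Related Literature.** The closest paper is Arieli et al. (2025), whose model and decomposition into runs we use. They build on Hann-Caruthers et al. (2018) and on Rosenberg and Vieille (2019), who characterize finiteness of the expected number of mistakes for well-specified agents. Brandl et al. (2026) show that, for tail-regular signals, disclosure and transfers cannot restore finiteness on a finite budget. They also note that a dictating planner can restore it by imitating condescending agents. Our lower bound shows that the reverse imitation is impossible, even up to a constant factor. We know of no earlier result on the order of the minimal expectation under misspecification.

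Bernardo and Welch (2001) study the benefits of overconfidence, Rhim and Goyal (2013) optimize over incorrect priors, and Peres et al. (2020) optimize the frequency of agents who ignore their predecessors. Smith et al. (2021) study a discounting planner; we borrow their observation that log-concavity makes the updating of public beliefs monotone. The counting test in our construction and the relative entropy inequality in our lower bound are standard ideas of sequential analysis (Wald, 1947).

## 2 Model

### 2.1 Social Learning with Misspecification

The state $\theta\in\{\ell,h\}$ has a uniform prior. Agents $n=1,2,\dots$ act in turn. Agent $n$ sees all earlier actions and a private signal, and chooses the action $a_n\in\{\ell,h\}$ that she considers more likely to equal $\theta$. Signals are conditionally i.i.d., and we identify a signal with its log-likelihood ratio $z$ in favor of $h$.

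Let $\mu$ be the law of $z$ in state $h$. Each agent interprets her own signal correctly, but believes that the others' signals have law $\tilde\mu$. This *perception* is shared and commonly known.

**Assumption 1.** Both $\mu$ and $\tilde\mu$ are non-atomic and have unbounded support. They are symmetric: the law of $z$ in state $\ell$ is the law of $-z$ in state $h$.

The law in state $\ell$ is $e^{-z}\tilde\mu(dz)$. Hence a perception amounts to a non-atomic measure on $(0,\infty)$ with unbounded support and $\int_0^\infty(1+e^{-z})\,d\tilde\mu=1$.

We write $W=\#\{n:a_n\neq\theta\}$ for the number of mistakes.

### 2.2 Weak Signals

**Assumption 2.** The measure $\mu$ has density
$$f(z)\propto\exp\big(z/2-(\alpha+\tfrac12)v(z)\big).$$
Here $v$ is a fixed, even, twice continuously differentiable function with $v(0)=0$ and $v''(0)>0$, and $v'$ is nondecreasing and concave on $[0,\infty)$.

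Signals become weak as $\alpha$ grows. There are two main examples.

- *Beta signals* have $v(z)=2\log\cosh(z/2)$. The private posterior is then unconditionally $\mathrm{Beta}(\alpha,\alpha)$. Its distribution function is $\Theta(q^\alpha)$ as $q\to0$, which is what it means to be *tail-regular with exponent* $\alpha$.
- *Gaussian signals* $\mathcal N(\pm m,1)$ have $v(z)=z^2/4$ and $\alpha+\frac12=1/(2m^2)$.

### 2.3 Condescension

Let
$$x(r)=\int_r^\infty d\mu,\qquad y(r)=\int_r^\infty e^{-z}\,d\mu,$$
and define $\tilde x,\tilde y$ from $\tilde\mu$ in the same way. For $r\ge0$, these are the probabilities that a signal is stronger than $r$ and points to the correct and to the wrong state, respectively.

We call a perception *uniformly condescending* if $\tilde x(r)\le x(r)$ for all $r\ge0$. The perceived signal is then Blackwell dominated by the actual one. Indeed, the value of a signal in a two-action problem is proportional to $\int(1-e^{r-z})^+d\mu$ for some $r\ge0$, and the integrand is nondecreasing.

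## 3 Results

All statements are for sufficiently large $\alpha$. The positive constants $c,C$ may change from line to line, and depend only on $v$ and, where it appears, $\gamma$.

**Theorem 1.** *Suppose the prior is uniform and Assumptions 1 and 2 hold.*

1. *For every perception, $\mathsf E[W]\ge c\,\alpha^{3/2}\sqrt{v(\log\alpha)}$.*
2. *For some uniformly condescending perception, $\mathsf E[W]\le C\alpha^{3/2}\sqrt{v(\log\alpha)}$. For beta signals and any fixed $\gamma\in(0,1)$, this perception can be chosen tail-regular with exponent $\alpha+\gamma$.*

The optimal order is thus $\alpha^{3/2}\sqrt{\log\alpha}$ for beta signals and $m^{-3}\log(1/m)$ for Gaussian signals, which are not tail-regular.

Two further results, under the same assumptions, put the theorem in context. The first shows that familiar perceptions are far from optimal.

**Proposition 1.** *If $\tilde\mu$ has a log-concave density on $\mathbb R$, then $\mathsf E[W]\ge e^{c\alpha}$. If $\tilde\mu$ is obtained from $\mu$ by replacing $\alpha$ with some $\tilde\alpha\in[\alpha,\alpha+1]$, then $\mathsf E[W]\ge\alpha^{c\alpha}$.*

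The second shows that the lower bound in Theorem 1 is not due to the coarseness of actions alone.

**Proposition 2.** *There are strategies, each depending only on the agent's signal and on earlier actions, for which $\mathsf E[W]\le C\alpha\log\alpha$.*

## 4 Dynamics

### 4.1 Belief Updating

For real $r$ define
$$D(r)=\log\frac{\tilde x(r)}{\tilde y(r)},\qquad u(r)=\log\frac{1-\tilde y(r)}{1-\tilde x(r)},\qquad \psi(r)=D(r)-r.$$

**Lemma 1.** *The function $D$ is nondecreasing, $u$ is positive and nonincreasing, $u(r)=D(-r)$, and*
$$\psi(r)=-\log\widetilde{\mathsf E}_h\big[e^{-(z-r)}\mid z>r\big]>0.$$

*Proof.* We have $e^{-D(r)}=\widetilde{\mathsf E}_h[e^{-z}\mid z>r]$, which is nonincreasing in $r$ and less than one. Symmetry gives $\tilde x(-r)=1-\tilde y(r)$ and $\tilde y(-r)=1-\tilde x(r)$. ∎

The *threshold* $r_n$ is the absolute value of the misspecified public log-likelihood ratio facing agent $n$. We have $r_1=0$ and $r_2=u(0)$. By induction, the public belief always favors the last action; this is the overturning principle of Smith and Sørensen (2000).

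An agent facing threshold $r$ *overturns* the last action with probability $x(r)$ if it is wrong and $y(r)$ if it is correct. The next threshold is
$$r+u(r)\ \text{ if she follows},\qquad \psi(r)\ \text{ if she overturns}.$$
So the last action and the threshold form a Markov chain given $\theta$.

The next two subsections explain Theorem 1 informally. The proofs are in the appendix. Throughout, let
$$\sigma=\alpha^{-1/2},\qquad K=\alpha\,v(\log\alpha).$$

### 4.2 The Cost of Confidence

A typical signal has strength $\sigma$. At a threshold $r\le1$, actions reveal at most about $(r+\sigma)^2$ units of relative entropy per mistake, so information is cheaper at higher thresholds. But a wrong herd at threshold $r$ lasts for $e^{\Theta(\alpha r^2)}$ periods. Society must therefore collect about $\alpha r^2$ units before moving there. Similarly, it must collect about $K$ units before entering a herd that has a fair chance of lasting forever.

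A planner can raise the threshold gradually. Misspecified agents who make few mistakes cannot. Their final herd begins with an overturn that takes the threshold from near zero to some level $R$. As $D$ is nondecreasing, an overturn at any intermediate threshold up to $R/2$ then lands above $R/2$. So the first $\alpha R^2$ units are collected at thresholds near zero, and the rest at thresholds of at most $R$. The cost is about
$$\alpha^2R^2+K/R^2\ \ge\ 2\alpha\sqrt K.$$

### 4.3 Memory

On an interval to which $\tilde\mu$ assigns no mass, $u$ and $D$ are constant. Write the threshold there as $(D-u)/2+ju$. Following sends $j$ to $j+1$, and overturning sends it to $1-j$. This is exactly how the lead of the last action evolves in a vote count. A gap in the perceived distribution thus makes the public belief a counter.

Our construction uses a counter at very small thresholds to reach a preliminary verdict. The threshold then jumps to about $R$, where a weighted count confirms or reverses the verdict. Finally, a mildly condescending tail makes a correct herd permanent.

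## 5 Conclusion

For beta signals, perceptions with the same tail exponent can produce polynomially many or superexponentially many mistakes. The tail exponent makes the loss finite, but says little about its size.

Our optimal perception is finely tuned to the actual distribution and the prior, and we make no claim that it is robust. By Proposition 1, some departure from log-concavity is necessary. We do not know whether asymmetric or heterogeneous perceptions can close the gap to the planner.

## Appendix A: Preliminaries

By symmetry we may condition on $\theta=h$, and we do so unless stated otherwise. The symbols $\lesssim$ and $\asymp$ hide constant factors.

By Assumption 2, $v'$ is subadditive on $[0,\infty)$, $v(2z)\le4v(z)$, and $\min(z,z^2)\lesssim v(z)\lesssim z^2$ for $z\geq 0$. In particular, $\alpha\log\alpha\lesssim K\lesssim\alpha\log^2\alpha$.

We use two standard facts about a log-concave density. Its survival function is log-concave, and the law of $z-r$ given $z>r$ is stochastically decreasing in $r$. Thus the hazard rate $H=f/x$ is nondecreasing, and $\mathsf E[z-r\mid z>r]\le1/H(r)$.

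**Lemma 2.** *For $r\ge0$:*

1. *$H(r)\asymp\alpha v'(r)+\sqrt\alpha$. Hence $H(r)\lesssim\alpha(r+\sigma)$, and the two sides are comparable on $[0,1]$.*
2. *$x(0)=1-y(0)=\frac12+\Theta(\sigma)$, $\ e^r\le x/y\le2e^r$, and $\log(x/y)\asymp r+\sigma$.*
3. *$\log(1/x(r))\asymp1+\alpha v(r)$.*

*Proof.* Let $V=(\alpha+\frac12)v$. Then
$$1/H(r)=\int_0^\infty\exp\big(t/2-[V(r+t)-V(r)]\big)\,dt.$$
The bracket lies between $tV'(r)+V(t)$ and half of this quantity. Also $t/2\le1+V(t)/4$. So the integral is of order $\min\{1/V'(r),\sigma\}$, which proves (1).

Next, $x(0)-y(0)=\int_0^\infty e^{-r}x(r)\,dr\asymp\sigma$ by (1). The ratio $x/y$ is nondecreasing and at least $e^r$. By Jensen's inequality it is at most $e^{r+1/H(r)}\le e^{r+C\sigma}$. This proves (2). Integrating (1) gives (3), since $\sqrt\alpha\,r\lesssim1+\alpha v(r)$. ∎

A *run* is a maximal block of equal actions. It is *good* if they are correct and *bad* otherwise. A run *opens* at the threshold produced by its first action, and *ends* at the threshold faced by the agent who overturns it.

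The *orbit* of $s$ is the sequence $s_0=s$, $s_{k+1}=s_k+u(s_k)$. It increases to infinity by Lemma 1. A good run at threshold $s$ lasts forever with probability
$$\delta(s)=\prod_k(1-y(s_k)).$$
Let $L(s)$ be the expected remaining length of a bad run at threshold $s$, counting the action just taken. Since $1-x\ge e^{-2x}$ for $x\le3/4$, for every $t\ge0$ we have
$$L(s)\ \ge\ \frac1{x(t)}\exp\Big(-2\sum_{k:\,s_k<t}x(s_k)\Big).\tag{A.1}$$
The first agent errs with probability at least $1/3$, so
$$\mathsf E[W]\ge L(u(0))/3.\tag{A.2}$$
Finally, each mistake is followed by an overturn at a threshold of at least $t$ with conditional probability at most $x(t)$. Hence
$$\mathsf E\big[\#\{\text{bad runs that end at a threshold}\ge t\}\big]\le x(t)\,\mathsf E[W].\tag{A.3}$$

## Appendix B: Proof of the Lower Bound in Theorem 1

Let $B=\mathsf E[W]$. We must show that $B\gtrsim\alpha\sqrt K$, so we may assume $B\le\alpha^{7/4}$. Then almost surely every bad run ends and some good run lasts forever.

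Let $R_0=\alpha^{-1/4}$. Let $\rho=C\sigma\sqrt{\log\alpha}$, with $C$ such that $x(\rho)\le\alpha^{-3}$. By (A.3),
$$\mathsf P(\text{some bad run reaches a threshold}\ge\rho)\le1/\alpha.\tag{B.1}$$
In particular $u(0)<\rho$.

### B.1 The Final Herd

Define
$$s^*=\inf\{s\ge R_0:\delta(s)\ge\alpha^{-3}\}.$$
The set is nonempty, because $\delta(s)>0$ for some $s$, and $\delta$ tends to one along the orbit of that $s$.

**Lemma 3.** *For every $t_0>s^*$ we have $L(t_0)\ge e^{cK}$.*

*Proof.* The orbit of $u(0)$ starts at or above $u(R_0)$, and below $R_0$ its steps are at least $u(R_0)$. So the sum of $x$ over its points below $R_0$ is at most $\int_0^\infty x(r)\,dr/u(R_0)\lesssim\sigma/u(R_0)$. By (A.1) and (A.2),
$$3\alpha^{7/4}\ge\exp\big(c\sqrt\alpha-C\sigma/u(R_0)\big).$$
Therefore $u(R_0)\lesssim1/\alpha$.

Choose $s_0\in[R_0,t_0]$ with $\delta(s_0)\ge\alpha^{-3}$, so that $\sum_ky(s_k)\le3\log\alpha$. The orbits of $t_0$ and $s_0$ satisfy $t_k\ge s_k-u(R_0)$ for all $k$. Indeed, if $t_k\ge s_k$ then $t_{k+1}\ge s_k\ge s_{k+1}-u(R_0)$. If $t_k<s_k$ then $u(t_k)\ge u(s_k)$, and the lag does not grow.

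Let $T=c_1\log\alpha$. For $t_k<T$, Lemma 2 gives
$$x(t_k)\le e^{u(R_0)H(s_k)}x(s_k)\le e^{C(T+1)}y(s_k).$$
For a small constant $c_1$ these terms sum to at most $\sqrt\alpha$. Since $\log(1/x(T))\asymp K$, the claim follows from (A.1). ∎

### B.2 Information

Set $a_0=h$, so that a mistake by the first agent counts as an overturn. There are at most $2W$ overturns.

**Lemma 4.** *Let $0<s\le1$, let $\tau$ be the first $n$ with $r_n>s$, and let $p=\mathsf P(a_{\tau-1}=\ell)$. If $p\le1/4$, then*
$$\log(1/p)\lesssim\mathsf E\sum_{n<\tau}(r_n+\sigma)^2\,\mathbf 1\{a_n\ne a_{n-1}\}.$$

*Proof.* The time $\tau$ is almost surely finite in both states. Consider the relative entropy of the law of $(a_1,\dots,a_{\tau-1})$ in state $h$ with respect to its law in state $\ell$. By symmetry, the event $a_{\tau-1}=\ell$ has probabilities $p$ and $1-p$ under these laws. So the relative entropy is at least $(1-2p)\log\frac{1-p}p$.

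By the chain rule, it equals the expected sum over $n<\tau$ of the conditional relative entropies of $a_n$. Let $p_h,p_\ell$ be the conditional probabilities of an overturn in the two states. They equal $x(r_n)$ and $y(r_n)$ in some order. By the chi-squared bound and Lemma 2, the $n$th term is at most
$$\frac{(p_h-p_\ell)^2}{p_\ell(1-p_\ell)}\lesssim(r_n+\sigma)^2p_h.\qquad∎$$

### B.3 Completing the Proof

For $s=s^*$, Lemma 3 gives $p\le Be^{-cK}$, so $\log(1/p)\gtrsim K$. If $s^*\le2R_0$, Lemma 4 yields $K\lesssim R_0^2B$. Then $B\gtrsim K\sqrt\alpha\ge\alpha\sqrt K$, as required.

Assume now that $s^*>2R_0$. Then $\delta(s)<\alpha^{-3}$ for all $s<s^*$. For $s<R_0$, this holds because the orbit of $s$ visits $[R_0,2R_0]$ and $\delta$ is nondecreasing along orbits.

The expected number of good runs is at most $B+1$. So the infinite good run opens below $s^*$ with probability at most $(B+1)\alpha^{-3}$. If it opens at or above $s^*$, it is not the first run, since $u(0)<\rho$. By (B.1), with positive probability it also follows a bad run that ended below $\rho$. Hence there is $\rho_0\in(0,\rho)$ with $\psi(\rho_0)\ge s^*$. As $D$ is nondecreasing,
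$$\psi(r)\ge s^*+\rho_0-r\qquad\text{for all }r\ge\rho_0.\tag{B.2}$$

We apply Lemma 4 twice. First take $s=\min\{s^*/2,1\}\ge R_0$. By (A.3), $p\le x(s)B$, so $\log(1/p)\gtrsim\alpha s^2\geq\sqrt\alpha$. By (B.2), an overturn at a threshold in $[\rho_0,s]$ lands above $s$. At most one such overturn therefore occurs before $\tau$, and it contributes $O(1)$. It follows that
$$\alpha s^2\lesssim(\rho_0+\sigma)^2B\lesssim\alpha^{3/4}\log\alpha.\tag{B.3}$$
Thus $s=o(1)$, and so $s^*=2s\le1$.

Now take $s=s^*$. By (B.2), an overturn at a threshold in $[\rho_0,s^*]$ either ends or opens a bad run at a threshold of at least $\rho_0$. By (A.3), the expected number of these overturns is at most $2x(\rho_0)B$. Hence
$$K\lesssim(\rho_0+\sigma)^2B+(s^*)^2x(\rho_0)B.$$
By (B.3), the first term is $o(K)$ and the second is at most a constant times
$$(\rho_0+\sigma)^2x(\rho_0)\,B^2/\alpha\lesssim B^2/\alpha^2.$$
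The last step uses $x(\rho_0)\le e^{-c\alpha\rho_0^2}$. We conclude that $B\gtrsim\alpha\sqrt K$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 1

Fix $\gamma\in(0,1)$ and set
$$R=(K/\alpha^2)^{1/4},\qquad \eta=\frac1{\alpha R},\qquad \bar g=\alpha^{-3/2}.$$
Then $R\ge\alpha^{-1/4}$, $\alpha R^2=\sqrt K$ and $K/R^2=\alpha\sqrt K$. Also $H\asymp1/\eta$ on $[R/2,3R]$, and
$$\bar g/\eta=o(\sigma),\qquad\eta\log\alpha=o(\sigma),\qquad\sigma=o(R).$$

For $r\geq0$, the values $u(r)$ and $D(r)$ depend only on $\tilde\mu$ above $r$. We can therefore define $\tilde\mu$ from the top down.

### C.1 Strong Perceived Signals

For some $b\in[R,2R]$, give $\tilde\mu$ density $e^{-\gamma z}f(z)$ on $(b,\infty)$ and no mass on $(R,b]$. For beta signals, this makes the perception tail-regular with exponent $\alpha+\gamma$. For $r\ge b$,
$$e^{(1-\gamma)r}y(r)\le\tilde x(r)\le e^{-\gamma r}x(r).\tag{C.1}$$
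The density on $(b,\infty)$ is log-concave, so $\psi$ is nonincreasing there. It is also $f$ times a decreasing function, so Jensen's inequality gives $\psi(b)\le1/H(b)\lesssim\eta$.

Let $w=u(b)$, so that $w\asymp R\,x(b)$. Let
$$G(r)=\frac2{x(r)+y(r)}-1\asymp\frac1{x(r)}.$$
The quantity $wG(R)$ is continuous in $b$. It is of order $R$ at $b=R$, and at most $e^{-c\sqrt K}$ at $b=2R$. Choose $b$ so that $wG(R)=\bar g$, and put
$$D_0=D(b)-\bar g,\qquad\varepsilon=w^{2/3}.$$
Since $x(R)/x(b)\asymp R/\bar g$, we have
$$b-R\asymp D_0-R\asymp\eta\log\alpha,\qquad\log(1/w)\asymp\sqrt K.$$

On $[3\varepsilon,R]$ we prescribe $D(r)=D_0+wG(r)$, which agrees with $D(R)=D(b)$. To realize this, define $\tilde\mu$ there by the decreasing function
$$\tilde x(r)=\tilde x(R)\exp\int_r^R\frac{D'(t)}{e^{D(t)-t}-1}\,dt.$$
Differentiating gives $(e^{-D}\tilde x)'=e^{-r}\tilde x'$, so $\tilde y=e^{-D}\tilde x$ as required. The integral is at most $\bar g/(D_0-R)=o(\sigma)$. Since $e^u-1=\tilde x(1-e^{-D})/(1-\tilde x)$, it follows that
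$$w\le u(r)\le(1+o(\sigma))w\qquad\text{on }[3\varepsilon,b].\tag{C.2}$$

We also have
$$\frac c{\alpha(1+r)}\le\psi(r)\le D(b)\qquad\text{for }r\ge3\varepsilon.\tag{C.3}$$
The upper bound follows from the monotonicity of $D$, and that of $\psi$ above $b$. For $r\ge b$, the lower bound follows from Lemma 1, because by (C.1) the perceived hazard rate above $b$ is at most $2H$. For $r\le b$, use $\psi(r)\ge\min\{D_0-R,\psi(b)\}$.

### C.2 The Weighted Count

In this subsection $\tilde\mu$ is completed on $(0,3\varepsilon)$ in any way such that $u(0)\le\varepsilon$. The constants do not depend on the completion.

Call a state of the chain *admissible* if its threshold is in $[3\varepsilon,D(b)]$. An *accident* is an overturn that takes the threshold from at least $3\varepsilon$ to below $3\varepsilon$. By (C.3), accidents occur only at thresholds above $c/(\alpha\varepsilon)$. Every other overturn at a threshold of at least $3\varepsilon$ leads to an admissible state.

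Let $g=D-D_0$. Define the *position* by $X=r$ if the last action is $h$, and $X=D_0-r$ if it is $\ell$. Its increment $\Delta$ is as follows.

| Last action | Next action $h$ | Next action $\ell$ |
|---|---|---|
| $h$ | $+u(r)$ | $-g(r)$ |
| $\ell$ | $+g(r)$ | $-u(r)$ |

**Lemma 5.** *Suppose the last action is $h$ and $r\in[3\varepsilon,b]$, or it is $\ell$ and $r\in[3\varepsilon,R]$. Then $|\Delta|\le\bar g$ and $\mathsf E\Delta\ge c(r+\sigma)w$. Moreover, for $0<\kappa\le c(r+\sigma)/g(r)$,*
$$\mathsf Ee^{-\kappa\Delta}\le1-c\kappa(r+\sigma)w.$$

*Proof.* In the first case $g\le wG$, so
$$\mathsf E\Delta=u(1-y)-gy\ge w\frac{x-y}{x+y}.$$
In the second case $g=wG$, so by (C.2)
$$\mathsf E\Delta=gx-u(1-x)=w\Big(\frac{x-y}{x+y}-o(\sigma)\Big).$$
By Lemma 2, both are at least $c(r+\sigma)w$. Next, $|\Delta|\le\min\{2g(r),\bar g\}$ and $\mathsf E|\Delta|\lesssim w$, so $\mathsf E\Delta^2\lesssim g(r)w$. The last claim follows from $e^{-t}\le1-t+t^2$ for $|t|\le1$. ∎

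We first bound the loss crudely, from every admissible state.

**Lemma 6.** *We have $\delta(s)\ge\alpha^{-1/3}$ for $s\ge b$. From any admissible state, the expected number of future mistakes is at most $e^{C_1K}$ for a constant $C_1$. The expected number made from the first accident on is $o(1)$.*

*Proof.* **Good runs.** For $r\ge b$, (C.1) gives
$$u\ge\tilde x-\tilde y\ge(1-e^{-r})e^{(1-\gamma)r}y.$$
Steps above $b$ are at most $w$. So along the orbit of $s\ge b$,
$$\sum_ky(s_k)\le\int_{s-w}^\infty\frac{e^{-(1-\gamma)r}}{1-e^{-r}}\,dr\le\tfrac14\log\alpha+C.\tag{C.4}$$
As $y(b)=o(1)$, the bound on $\delta$ follows.

**Bad runs.** For $r\ge b$, (C.1) gives $u(r)\le2e^{-\gamma r}x(r)$. So there is $t=C\log\alpha$ such that $u(r)H(r+u(r))\le x(r)/2$ for all $r\ge t$. For these $r$,
$$\frac{1-x(r)}{x(r+u(r))}\le\frac{e^{-x(r)/2}}{x(r)}\le\frac1{x(r)}-\frac14.$$
Thus $1/x(r)$, set to zero when the run ends, falls in expectation by at least $1/4$ per step. A bad run from an admissible state therefore spends at most $4/x(t+1)$ expected steps above $t$, and at most $1/x(t)$ below $t$. Its expected length is at most $e^{CK}$.

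**The number of runs.** From an admissible state with last action $\ell$, consider a trial with three phases. The trial fails as soon as a requirement is violated.

*Phase 1* lasts while $X<D_0-R+\bar g$, and consists of cycles. A cycle starts with last action $\ell$ and a threshold in $(R-\bar g,D(b)]$. We require one of the next $k=\lfloor\bar g/(8w)\rfloor$ agents to overturn. This has probability at least $\alpha^{-C}$, because $k\asymp1/x(R)$ and the thresholds stay below $R+C\eta\log\alpha$.

Since $(\log G)'\lesssim H$, the overturn adds at least $g(R-\bar g)\ge3\bar g/4$ to $X$. The steps before it subtract at most $\bar g/4$. If the phase is not over, the threshold is now below $\sigma$, and we require the next agent to overturn. This has probability at least $c$, and subtracts $O(w)$.

Each cycle gains at least $\bar g/3$, and initially $X\ge-\bar g$. So $O(\alpha^{3/4}\log\alpha)$ cycles suffice.

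*Phase 2* lasts while $X\in[D_0-R,b]$, and we require an exit at the top. By Lemma 5, $X$ is a submartingale here, and the expected duration is $O(1/(\sigma w))\le e^{C\sqrt K}$. The position starts at least $\bar g$ above the lower end and stays below $1$. So the requirement is met with probability at least $\bar g$.

*Phase 3* starts with $X>b$, and we require all further actions to be $h$. If the last action is $\ell$, the threshold is below $\sigma$, and the next agent overturns with probability at least $c$. So the requirement is met with probability at least $c\alpha^{-1/3}$.

A trial thus succeeds with probability at least $e^{-\alpha}$, and contains at most $e^\alpha$ runs in expectation. After a failure, the next bad run starts a new trial, unless an accident intervenes. The expected number of runs before the first accident is therefore $O(e^{2\alpha})$. The expected number of mistakes in them is at most $e^{CK}$.

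**Accidents.** A run from an admissible state ends at a threshold above $c/(\alpha\varepsilon)$ with probability at most $Ce^{-c'/(\alpha\varepsilon)}$, for a constant $c'>0$. For a good run this follows from the integral in (C.4). For a bad run it follows from $x\ge u/2$ above $b$. So an accident occurs with probability
$$p\lesssim\exp\big(2\alpha-c'w^{-2/3}/\alpha\big).$$

After an accident, $\lceil3\varepsilon/w\rceil$ consecutive followers suffice to restore admissibility, and each agent follows with probability at least $1/3$. This takes at most $\exp(Cw^{-1/3})$ steps in expectation. The mistakes from the first accident on thus have expectation at most
$$\sum_{j\ge1}p^j\big(\exp(Cw^{-1/3})+e^{CK}\big)=o(1).\qquad∎$$

Let $A$ be a large constant, and define $R_1\in(R/2,R)$ by $g(R_1)=1/(A\alpha K)$. Then $R-R_1\lesssim\eta\log\alpha$. Let $J=[D_0-R_1,R_1]$. When $X\in J$, the threshold is in $[3\varepsilon,R_1]$.

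On $J$, Lemma 5 applies with $\kappa_0=c_0R/g(R_1)$, for a small $c_0$ independent of $A$. This is immediate for $r\ge R/2$, and for smaller $r$ it holds because $g(r)\le e^{-c\sqrt K}$. Hence $e^{-\kappa_0X}$ is a supermartingale while $X\in J$. Since $\kappa_0\eta=c_0AK$, we can fix $A$ so that
$$e^{-\kappa_0\eta}\,e^{C_1K}\le1.\tag{C.5}$$

**Lemma 7.** *From an admissible state, the expected number of future mistakes is*

1. *$O(K/R^2)$ if $X\ge R_1-2\eta$;*
2. *at most $e^{C_2\sqrt K}$, for a constant $C_2$, if $X\ge D_0-R_1+\eta$.*

*Proof.* (1) Say that a *fall* occurs when $X<R_1-4\eta$. Stop the process at the first fall or accident. Until then, bad runs have thresholds below $\sigma$, so each contributes $O(1)$ expected mistakes. We therefore count the overturns of $h$.

Those at $X>b$ number at most $\alpha^{1/3}$ in expectation, by the bound on $\delta$. Each lands at
$$X=D_0-\psi(r)\ge D_0-\psi(b)=b-\bar g>R.$$

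For the others, we use $x(X)$ as a potential. By log-concavity, $x(X+\Delta)\le x(X)e^{-H(X)\Delta}$. Unless the last action is $h$ and $X>b$, Lemma 5 applies with $\kappa=H(X)\asymp1/\eta$. So the potential does not increase in expectation after $\ell$. After $h$ with $X\le b$, it decreases in expectation by at least $c(Rw/\eta)\,x(X)$. After $h$ with $X>b$, it increases only at an overturn, and by at most $x(R)$.

Summing over the steps with last action $h$ and $X\le b$, and using $y\le x$, we get
$$\frac{Rw}\eta\,\mathsf E\sum y(X)\lesssim x(R_1-2\eta)+\alpha^{1/3}x(R)\lesssim\frac w{g(R_1)}+\frac{\alpha^{1/3}w}{\bar g}\lesssim\frac w{g(R_1)}.$$
The expected number of mistakes before stopping is therefore $O(\eta/(Rg(R_1)))=O(K/R^2)$.

Every passage of $X$ to below $R_1-2\eta$ is caused by a mistake, and lands above $R_1-3\eta$. From there, a fall precedes the return to $R_1-2\eta$ with probability at most $e^{-\kappa_0\eta}$. So a fall has probability $O(e^{-\kappa_0\eta}K/R^2)$, and it leaves an admissible state. Lemma 6 and (C.5) now bound the expected number of mistakes after stopping by $O(K/R^2)$.

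(2) By (1) we may assume $X\in J$. By Lemma 5, the position leaves $J$ in expected time $O(1/(\sigma w))\le e^{C\sqrt K}$, at an admissible state. It leaves at the bottom with probability at most $e^{-\kappa_0\eta}$, and then Lemma 6 and (C.5) apply. Otherwise (1) applies. ∎

### C.3 Weak Perceived Signals

We complete $\tilde\mu$ with four atoms, which we then smooth. For a constant $C_3$ chosen below, let
$$N=\lceil C_3\sqrt K/\sigma\rceil,\qquad M=4N,\qquad d=D_0-R_1+\tfrac32\eta\asymp\eta\log\alpha.$$

Adding mass at a point $z\le2\varepsilon$ below the existing support lowers the value of $D$ to the left of $z$ continuously towards $z$. As long as this value is at least $3z/2$, the atom accounts for at most three quarters of $\tilde x-\tilde y=\tilde x(1-e^{-D})$. So it multiplies this difference by at most four. Throughout the first two steps below, we therefore have $\tilde x\lesssim w/\varepsilon=o(1)$ and $u\asymp w$.

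**First atom.** Place an atom at $2\varepsilon$ such that $D=d$ to its left.

**Second atom.** Place an atom at $\varepsilon$. Let $D_2,u_2,x_2,y_2$ be the values of $D,u,\tilde x,\tilde y$ to its left. Choose its mass so that
$$D_2+2Nu_2=2\varepsilon.$$
This is possible by continuity: the left side exceeds $2\varepsilon$ at mass zero, and is below $2\varepsilon$ when $D_2=3\varepsilon/2$. Put $D_1=\varepsilon-(N+\frac12)u_2$, so that $D_2=2D_1+u_2$.

**Third atom.** Let $u_1=D_1/M$, and let $x_1,y_1$ solve $x_1/y_1=e^{D_1}$ and $(1-y_1)/(1-x_1)=e^{u_1}$. Then
$$x_1=\frac{e^{u_1}-1}{e^{u_1}-e^{-D_1}}\sim\frac1M,\qquad x_2\sim\frac{u_2}{2\varepsilon}=o(x_1).$$
Place mass $x_1-x_2$ at $z_1=\log\frac{x_1-x_2}{y_1-y_2}$, so that $D=D_1$ and $u=u_1$ to its left. We have
$$D_1-z_1=\log\frac{1-y_2/y_1}{1-x_2/x_1}\sim\frac{x_2}{x_1}(D_2-D_1)\sim2Nu_2.$$
Hence $D_1-u_1<z_1<D_1-Nu_2$.

**Fourth atom.** Place the remaining mass at a point $z_0$, so that $\tilde x(0)+\tilde y(0)=1$. Then
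$$\tanh(u(0)/2)=x_1-y_1+(1-x_1-y_1)\tanh(z_0/2).$$
Here $x_1-y_1=u_1(1-x_1+O(u_1))$ and $u_1=o(x_1)$. So we obtain $u(0)=2u_1\le\varepsilon$ for some $z_0\sim2u_1x_1$, which lies in $(0,u_1)$.

**Smoothing.** Spread each atom so that $e^{-z}$ is uniform on a short interval centered at its original value. This leaves $\tilde x$ and $\tilde y$ unchanged outside four short intervals. Choose these inside $(0,3\varepsilon)$, disjoint from $[\varepsilon+u_2/2,3\varepsilon/2]$ and from the points
$$ku_1\quad(1\le k<M),\qquad D_1+ju_2\quad(|j|\le N).$$
The resulting perception satisfies Assumption 1.

It is also uniformly condescending. For $r\ge R$ this is immediate. On $[3\varepsilon,R]$ we have $\tilde x\le2x(b)\le x(R)$. On $[0,3\varepsilon]$ we have $\tilde x\le\frac12+\varepsilon\le x(3\varepsilon)$.

### C.4 Completing the Proof

At thresholds below $3\varepsilon$, each agent is correct with conditional probability between $\frac12+c\sigma$ and $\frac23$. The *count*, meaning the number of $h$ actions minus the number of $\ell$ actions, therefore has drift at least $c\sigma$. The process passes through three stages.

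**Centering the counter.** After the first action the threshold is $2u_1$. At threshold $ku_1$ with $1\le k<M$, following sends $k$ to $k+1$ and overturning sends it to $M-k$. The stage ends when $k=M$, at threshold $D_1$.

Consider the quantity equal to $k+\frac12$ after $h$ and to $M-k-\frac12$ after $\ell$. It has the same increments as the count, and stays in an interval of length $M+1$. So the stage lasts $O(M/\sigma)$ steps in expectation.

**Counting.** Restart the count at zero. The threshold is now $D_1+ju_2$, starting from $j=0$. Following sends $j$ to $j+1$, and overturning sends it to $1-j$. So $j$ equals the count after $h$, and minus the count after $\ell$.

The stage ends when the count reaches $\pm(N+1)$, at threshold $\varepsilon+u_2/2$. Call the last action at this time the *verdict*. By the gambler's ruin bounds, the stage lasts $O(N/\sigma)$ steps in expectation, and the verdict is $\ell$ with probability at most $e^{-c\sigma N}$. Choose $C_3$ so that this is at most $e^{-C_2\sqrt K}$.

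**Jumping.** Each follower now adds $O(w)$ to the threshold. An admissible state is reached at the first overturn or on passing $3\varepsilon$, which takes $O(1)$ steps in expectation. Except with probability $(2/3)^{c\varepsilon/w}$, there is an overturn at a threshold $r\in(\varepsilon,3\varepsilon/2]$, and the new threshold is $d-r$.

- If the verdict was $h$, the new position is $D_0-d+r\ge R_1-2\eta$.
- If the verdict was $\ell$, the new position is $d-r\ge D_0-R_1+\eta$.

Applying Lemma 7 in these two cases and Lemma 6 in the exceptional one, we obtain
$$\mathsf E[W]\lesssim\frac N\sigma+\frac K{R^2}+e^{-c\sigma N}e^{C_2\sqrt K}+(2/3)^{c\varepsilon/w}e^{C_1K}\lesssim\alpha\sqrt K.\qquad∎$$

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We may assume $B=\mathsf E[W]<\infty$. Let $(s_k)$ be the orbit of $u(0)$.

Suppose $\tilde\mu$ has a log-concave density. By Lemma 1, $\psi$ is then nonincreasing on $\mathbb R$. So every run opens at or below $\psi(0)=u(0)$. Moreover $r+u(r)=\psi(-r)$ is nondecreasing, so orbits are ordered by their starting points.

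Every good run thus lasts forever with probability at most $\delta(u(0))$, which gives $(B+1)\delta(u(0))\ge1$. By Lemma 2,
$$\sum_{s_k<1}x(s_k)\le6\sum_ky(s_k)\le6\log(B+1).$$
Now (A.1) with $t=1$ and (A.2) give $3B\ge(B+1)^{-12}e^{c\alpha}$. This proves the first claim.

For the second claim, the perceived density is at least $e^{-v}f$. By Lemma 2,
$$u(r)\ge\tilde x(r)-\tilde y(r)\ge e^{-v(r+1)}\big(x(r)-y(r)-x(r+1)\big)\gtrsim\sigma e^{-v(r+1)}x(r).$$
Choose $t>0$ with $v(t+1)=\frac14\log\alpha$. Then $t\lesssim\log\alpha$ and $v(t)\asymp\log\alpha$. Below $t$ we have $x\lesssim\alpha^{3/4}u$, so
$$\sum_{s_k<t}x(s_k)\le1+C\alpha^{3/4}t.$$
Since $\log(1/x(t))\gtrsim\alpha\log\alpha$, the claim follows from (A.1) and (A.2). ∎

*Proof of Proposition 2.* Let $t_k=c\sigma2^{k/2}$ for $k\ge1$. By Lemma 2 we can take $c$ so small that $x(t_k)\gtrsim e^{-2^k/4}$. Divide the agents into consecutive rounds, with round $k$ of length
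$$n_k=\Big\lceil2^{k+1}\big/\big(\sqrt{x(t_k)}-\sqrt{y(t_k)}\big)^2\Big\rceil.$$
Each round has a default action. An agent in round $k$ takes it unless her signal opposes it with strength above $t_k$. The first default is $h$. Each later default is the state under which the previous round's actions are more likely.

By the Bhattacharyya bound, the default chosen after round $k$ is wrong, in either state, with probability at most
$$\Big(1-\tfrac12\big(\sqrt{x(t_k)}-\sqrt{y(t_k)}\big)^2\Big)^{n_k}\le e^{-2^k}.$$
Hence
$$\mathsf E[W]\le\sum_kn_ky(t_k)+\sum_ke^{1-2^{k-1}}n_k.$$
Since $x(t)/y(t)\ge e^t$, we have $n_k\lesssim(\alpha+2^k)e^{2^k/4}$. So the second sum is $O(\alpha)$. For the same reason,
$$n_ky(t_k)\le e^{-t_k}+C\alpha\,\frac{t_k^2}{(e^{t_k/2}-1)^2}.$$
The $O(\log\alpha)$ terms with $t_k\le1$ are each $O(\alpha)$, and the remaining terms sum to $O(\alpha)$. ∎
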